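# Exact recovery of sparse Legendre expansions when few samples are missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Legendre expansion with $N$ terms is determined by $N$ point values. We ask how much of this survives under noiseless $\ell_1$ minimization when only $m=N-k$ uniformly distributed samples are available. We prove that, with probability tending to one and simultaneously for all $k\ge1$, uniform recovery breaks down at a sparsity of order
$$1+\sqrt{\frac{m\log m}{k}}+\sqrt{\frac{m}{\log (2k)}} .$$
A single missing sample therefore reduces the recoverable sparsity from $N$ to the order $\sqrt{N\log N}$. For $k=1$ we find the sharp constant, about $0.589$, and show that the fluctuations follow a 1-stable law. We also show that in this case the preferable sample sets of Tran and Webster are asymptotically worse than unselected ones. The proofs work with the exact kernel of the sampling matrix, which Runge's phenomenon confines to one end of the interval when $k$ is small.

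## 1. Introduction

Compressed sensing reconstructs a sparse expansion from fewer samples than it has unknown coefficients. Let $\varrho$ be the uniform probability measure on $[-1,1]$, and let $L_j=\sqrt{2j+1}\,P_j$ be the orthonormal Legendre polynomials. Draw $Q=\{y_1,\dots,y_m\}$ independently from $\varrho$, and set
$$A=m^{-1/2}\big(L_j(y_i)\big)_{1\le i\le m,\ 0\le j<N}.$$
A coefficient vector $x\in\mathbb R^N$ is *recovered* if it is the unique solution of
$$\min\|z\|_1\quad\text{subject to}\quad Az=Ax. \tag{1.1}$$

The standard guarantees, including the refinements in [3, 4], rest on a uniform bound for the basis. They are vacuous here, since $\|L_j\|_\infty^2=2j+1$. Rauhut and Ward [14] avoided the difficulty by sampling from the Chebyshev measure, for which $m\gtrsim s\log^4N$ suffices. For uniform samples, Tran and Webster [16] used the envelope of the Legendre system to prove that all $s$-sparse vectors are recovered when
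$$m\gtrsim s^2\log^2(s)\log^2(N). \tag{1.2}$$

If $m=N$, then $A$ is invertible and every vector is recovered. If $m=N-1$, condition (1.2) covers only sparsities below $\sqrt N$. One might expect the truth to be linear in $N$, as it is for a Gaussian matrix with one missing row. This leads to our question: *how does the recoverable sparsity depend on the number $k=N-m$ of missing samples?*

Let $s_k$ be the least $s$ for which some $s$-sparse vector is not recovered. We prove that, with probability tending to one,
$$s_1=(c_*+o(1))\sqrt{m\log m},\qquad c_*\approx0.589, \tag{1.3}$$
$$s_k\asymp1+\sqrt{\frac{m\log m}{k}}+\sqrt{\frac{m}{\log (2k)}}\qquad\text{for all }k\ge1. \tag{1.4}$$
These estimates have three consequences.

1. Almost all of the loss comes from the first missing sample. Passing from $k=1$ to $k=m$ costs only a further factor of order $\log m$. There is a change of regime at $k\asymp\log m\log\log m$.
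2. The quadratic dependence on $s$ in (1.2) is necessary, up to logarithms, as soon as the system is underdetermined. Preconditioning cannot remove it, because (1.1) depends only on the kernel of $A$.
3. For $k\ge\log m\log\log m$, the relevant logarithm is that of $N-m$ rather than $N$.

The analysis also bears on the proposal in [16] to select *preferable* sample sets, which keep points away from $\pm1$. For $k=1$ we show that this selection lowers the threshold in distribution.

Square-root barriers are well known for *stable* approximation from equispaced points [1, 6, 13]. They come from polynomials that are small at the samples. Such polynomials exist even when $A$ is invertible, so they do not decide whether (1.1) succeeds. Failure of (1.1) has been proved for certain matrices with independent heavy-tailed entries [11]. We know of no earlier result showing a square-root barrier for (1.1) in the present model.

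Our argument uses the fact that the kernel of $A$ consists of multiples of the node polynomial $\prod_i(y-y_i)$. That this polynomial is largest near the endpoints is the classical explanation of Runge's phenomenon [17]. For random nodes one endpoint dominates, and near it the polynomial is close to an exponential of width $1/(m\log m)$. This gives (1.3). For (1.4) we determine how far a multiplier of degree less than $k$ can widen and modulate this peak.

Section 2 reduces the problem to the node polynomial. Section 3 treats $k=1$, Section 4 treats general $k$, and Section 5 contains concluding remarks. Throughout, $c$ and $C$ are positive universal constants that may change between lines, and $m$ is sufficiently large.

## 2. Uniform recovery via the node polynomial

For a polynomial $f$, write $\hat f_j=\int fL_j\,d\varrho$, and let $\|f\|=\|\hat f\|_2$ be its $L^2(\varrho)$ norm. Define
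$$\sigma(f)=\min\{\#S:\ \|\hat f_S\|_1\ge\tfrac12\|\hat f\|_1\},\qquad 
\mathcal N_k=\{f\ne0:\ \deg f<m+k,\ f|_Q=0\}.$$
All vectors supported on $S$ are recovered if and only if $\|\hat f_S\|_1<\frac12\|\hat f\|_1$ for every $f\in\mathcal N_k$ [9, Theorem 4.4]. Together with the Cauchy–Schwarz inequality, this gives
$$s_k=\min_{f\in\mathcal N_k}\sigma(f),\qquad \sigma(f)\ge\frac{\|\hat f\|_1^2}{4\|f\|^2}. \tag{2.1}$$
In particular, $s_k\ge1$, and $s_k$ is nonincreasing in $k$.

Put $\partial f=\sqrt{1-y^2}\,f'$. We use the classical bounds [15, Theorems 7.3.3 and 7.32.2]
$$|L_j|\le\Omega:=\frac{2}{\sqrt\pi}(1-y^2)^{-1/4},\qquad|\partial L_j|\le Cj\,\Omega. \tag{2.2}$$
Legendre's equation gives $\int\partial f\,\partial L_j\,d\varrho=j(j+1)\hat f_j$. Hence the functions $\partial L_j/\sqrt{j(j+1)}$, $j\ge1$, are orthonormal. For real $J\ge1$ it follows that
$$\sum_{j\le J}|\hat f_j|\le\sqrt{2J}\,\|f\|,\qquad\sum_{j>J}|\hat f_j|\le J^{-1/2}\|\partial f\|. \tag{2.3}$$

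Let $\omega(y)=\prod_i(y-y_i)$, and let $\xi\in\{\pm1\}$ be the endpoint at which $|\omega|$ is larger. Set $u=1-\xi y\in[0,2]$ and $u_i=1-\xi y_i$, and define
$$\lambda=\sum_i\frac1{u_i},\qquad K(t)=\#\{i:u_i\le t\},\qquad w_t(u)=\prod_{u_i>t}\Big(1-\frac u{u_i}\Big),\qquad w=w_0.$$
Reflection preserves every $|\hat f_j|$. In deterministic arguments we therefore take $\xi=1$ and regard polynomials as functions of $u$.

For $\mu\ge1$ we use the pointwise quantity
$$|f|_\mu=|f|+\mu^{-1}|f'|,$$
which satisfies $|fg|_\mu\le|f|_\mu|g|_\mu$. Since $1-y^2\le2u$, taking $J=\sqrt\mu$ in (2.3) gives
$$|f|_\mu\le ae^{-\mu u/8}+b\ \text{ on }[0,2]\quad\Longrightarrow\quad\|\hat f\|_1\le C(a\mu^{-1/4}+b\mu^{3/4}). \tag{2.4}$$

**Definition 2.1.** Let $\ell=\log\log\log m$ and $\varepsilon=\exp(-m^{1/3})$. The set $Q$ is *regular* if:

(i) $K(t)\le\min\{\ell mt,\ mt+\ell\}$ for all $t>0$;

(ii) $0.49\,m\log m\le\lambda\le0.51\,m\log m$;

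(iii) $|w_t|_\lambda\le4e^{-\lambda u/4}+\varepsilon$ on $[0,2]$, for all $0\le t\le m^{-1/2}$.

**Lemma 2.2.** *The set $Q$ is regular with probability tending to one.*

*Proof.* We first measure distances from a fixed endpoint, so that the $u_i$ are independent and uniform on $[0,2]$. Each conclusion below then holds at both endpoints with probability tending to one.

The order statistics satisfy
$$\mathbb P\Big(u_{(i)}\le\frac i{\ell m}\Big)\le\Big(\frac e{2\ell}\Big)^i,\qquad \mathbb P\Big(u_{(i)}\le\frac im\Big)\le e^{-i/6},$$
by the union bound and Chernoff's inequality respectively. Summing the first estimate over $i\ge1$ and the second over $i>\ell$ proves (i).

For $0<\delta<2$,
$$\mathbb E\sum_{u_i>\delta}\frac1{u_i}=\frac m2\log\frac2\delta,\qquad \operatorname{Var}\sum_{u_i>\delta}\frac1{u_i}\le\frac m{2\delta}. \tag{2.5}$$
Taking $\delta=1/(2\ell m)$ and using (i) proves (ii). From now on let $\delta=m^{-1/3}$. Then (2.5) gives $\sum_{u_i>\delta}1/u_i\ge0.16\,m\log m$.

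Suppose $u\le\delta$. Bound $|1-u/u_i|$ by $e^{-u/u_i}$ if $u_i>\delta$, and by $\max\{1,u/u_i\}$ otherwise. By (i),
$$\sum_{u_i<u}\log\frac u{u_i}=\int_0^u\frac{K(t)}t\,dt\le\ell mu.$$
Thus $|w_t(u)|\le e^{-\lambda u/4}$ for $t\le m^{-1/2}$. Each of the bounds used for a factor is at least $1/e$, so the product rule gives $|w_t'(u)|\le e\lambda e^{-\lambda u/4}$. This proves (iii) on $[0,\delta]$. It also shows that $|\omega(y)|\le|\omega(\pm1)|$ within distance $\delta$ of $\pm1$.

Now measure distances from $\xi$. By the central limit theorem,
$$\log\Big|\frac{\omega(1)}{\omega(-1)}\Big|=\sum_i\log\frac{1-y_i}{1+y_i} \tag{2.6}$$
exceeds $m^{2/5}$ in absolute value with probability tending to one. Hence $|w|\le\exp(-m^{2/5})$ on $[2-\delta,2]$.

For the remaining range, let $V(y)=\int\log|y-z|\,d\varrho(z)$. This function is even and convex on $[-1,1]$, with $V(1)-V(0)=\log2$. Therefore $V(y)\le V(1)-(1-|y|)\log2$.

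The function $z\mapsto\log\max\{|y-z|,1/m\}$ has total variation at most $2\log(2m)$ and mean at most $V(y)+1/m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is uniformly within $\sqrt{\log m/m}$ of the true one, with probability tending to one. Integration by parts then gives
$$\log|\omega(y)|\le mV(y)+\sqrt m\log^2m\qquad\text{for all }y\in[-1,1].$$
Chebyshev's inequality gives $\log|\omega(\pm1)|\ge mV(1)-\sqrt m\log m$. Since $m\delta=m^{2/3}$, we obtain $|w|\le\exp(-m^{2/5})$ on all of $[\delta,2]$.

On that interval, the factors omitted from $w_t$ have modulus at least one, so $|w_t|\le|w|$. Markov's polynomial inequality gives $|w_t'|\le2m^2\exp(-m^{2/5})$ there. This completes the proof of (iii). ∎

## 3. Recovery threshold with one missing sample

### 3.1. Main results

Let $\phi(x)=\sqrt x\,e^{-x^2}$ on $(0,\infty)$. Define $c_*$ as the least measure of a set carrying half of the integral of $\phi$. Equivalently, $c_*=b-a$, where $a<b$ solve
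$$\phi(a)=\phi(b),\qquad\int_a^b\phi=\tfrac14\Gamma(\tfrac34).$$
Numerically, $c_*\approx0.589$.

For independent uniform variables $U_i$ on $[0,1]$, the classical stable limit theorem [7, Chapter XVII] shows that $m^{-1}\sum_{i\le m}U_i^{-1}-\log m$ converges in law to a totally skewed 1-stable variable $Y$. Its law is a translate of the Landau distribution. It has a density, and $\mathbb P(Y>x)\sim1/x$ as $x\to\infty$.

**Theorem 3.1.** *As $m\to\infty$,*
$$Y_m:=\frac{s_1^2}{c_*^2\,m}-\log m\ \longrightarrow\ Y\quad\text{in law}.$$
*In particular, $s_1/\sqrt{m\log m}\to c_*$ in probability.*

For fixed $0<\gamma_0<1$, Tran and Webster define the test value
$$T(Q)=\sum_i\Omega(y_i)\exp\Big(-\frac{\sqrt{m/\gamma_0}}{2\Omega^2(y_i)}\Big).$$
They call $Q$ *preferable* if $T(Q)\le b_0m^{1/4}$, for an explicit constant $b_0=b_0(\gamma_0)$. They prove that this event has probability at least $1-\gamma_0$ [16, Section 3].

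**Proposition 3.2.** *For every real $x$,*
$$\limsup_{m\to\infty}\mathbb P(Y_m>x\mid Q\text{ preferable})\le\mathbb P(Y>x).$$
*As $x\to\infty$, the left side is $O_{\gamma_0}(x^{-2})$. Hence the inequality is strict for large $x$.*

Thus, with one missing sample, the selection rule discards the sample sets that have unusually high thresholds.

### 3.2. Supporting lemmas

**Lemma 3.3.** *Let $\eta=(\log m)^{-3/2}$. If $Q$ is regular, then $s_1=(c_*+O(\eta))\sqrt{2\lambda}$.*

*Proof.* The set $\mathcal N_1$ consists of the nonzero scalar multiples of $w$. We compare $w$ with
$$v(u)=(1-u/2)^n,\qquad n=\lfloor2\lambda\rfloor,$$
which satisfies $|v|_\lambda\le2e^{-\lambda u/2}$.

Let $u^*=16\log\log m/\lambda$. By (i), $u_{(i)}\ge i/(\ell m)$. Thus $u^*=o(u_{(1)})$ and $\sum u_i^{-2}\le2\ell^2m^2$. On $[0,u^*]$,
$$(\log w)'=-\lambda+O(u\ell^2m^2),\qquad(\log v)'=-\lambda+O(1+\lambda u).$$
Since $w(0)=v(0)=1$, it follows that on this interval
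$$|w/v-1|_\lambda\le C\,\frac{\ell^2(\log\log m)^2}{\log^2m}=o(\eta).$$
For $u\ge u^*$, (iii) gives $|w-v|_\lambda\le6(\log m)^{-2}e^{-\lambda u/8}+\varepsilon$. Therefore $|w-v|_\lambda\le\eta e^{-\lambda u/8}+\varepsilon$ on $[0,2]$, and (2.4) yields
$$\|\hat w-\hat v\|_1\le C\eta\,n^{-1/4}. \tag{3.1}$$

Rodrigues' formula and the beta integral give
$$\hat v_j=\frac{\sqrt{2j+1}}{n+1}\prod_{i=1}^j\frac{n+1-i}{n+1+i}.$$
The product lies between $0$ and $e^{-j^2/(n+1)}$. For $j\le\sqrt n\log n$, it equals $e^{-j^2/n}(1+O(n^{-1/2}\log n))$. Combining this with (3.1), the step function
$$\Phi(x)=2^{-1/2}n^{3/4}\,|\hat w_{\lfloor x\sqrt n\rfloor}|$$
satisfies $\|\Phi-\phi\|_{L^1(0,\infty)}\le C\eta$.

Put $G_\phi(a)=\sup_{|E|=a}\int_E\phi$, and define $G_\Phi$ likewise. Then $|G_\Phi-G_\phi|\le C\eta$. The derivative of $G_\phi$ is the decreasing rearrangement of $\phi$, which is bounded away from zero near $c_*$. Finally, $\sigma(w)$ is the least integer $s$ with $G_\Phi(s/\sqrt n)\ge\frac12\int\Phi$. Hence $\sigma(w)=(c_*+O(\eta))\sqrt n$. ∎

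The endpoint $\xi$ depends on the samples. The next lemma shows that this dependence disappears in the limit. Let $\delta=m^{-1/2}$, and define
$$X_\pm=\log\frac2\delta+\frac2m\sum_{\pm y_i>1-\delta}\frac1{1-|y_i|}.$$
By (2.5),
$$\frac2m\sum_i\frac1{1\mp y_i}-X_\pm\to0\quad\text{in probability}. \tag{3.2}$$

**Lemma 3.4.** *There is a random variable $X$ such that $2\lambda/m-X\to0$ in probability, and $(X,T)$ has the same law as $(X_+,T)$.*

*Proof.* Call a point *inner* if $|y_i|\le1-\delta$. The other points contribute to (2.6) a centered sum of variance $O(\sqrt m\log^2m)=o(m)$. Let $\xi'$ be the sign of the contribution of the inner points, with ties broken by a fair coin. The central limit theorem gives $\mathbb P(\xi'=\xi)\to1$.

Reflecting all inner points preserves the law of the sample and the values of $X_+$, $X_-$ and $T$, but reverses $\xi'$. Thus $\xi'$ is a fair sign independent of these three variables. Moreover, $(X_-,T)$ and $(X_+,T)$ have the same law. Take $X=X_{\xi'}$ and apply (3.2). ∎

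### 3.3. Proof of Theorem 3.1

For regular $Q$, Lemma 3.3 gives
$$Y_m=\frac{2\lambda}m-\log m+O\big((\log m)^{-1/2}\big).$$
By Lemmas 2.2 and 3.4,
$$Y_m-(X-\log m)\to0\quad\text{in probability}. \tag{3.3}$$
Now $X$ has the law of $X_+$. Applying (3.2) with $U_i=(1-y_i)/2$ shows that $X_+-\log m\to Y$ in law. ∎

### 3.4. Proof of Proposition 3.2

The conditioning event has probability at least $1-\gamma_0$, so (3.3) also holds conditionally. By Lemma 3.4, it suffices to study $X_+-\log m$.

Both $X_+$ and $T$ are nondecreasing functions of the independent variables $|y_i|$ and $\operatorname{sign}y_i$. Harris' inequality [10] states that increasing events in a product space are nonnegatively correlated. Therefore
$$\mathbb P(X_+>z\mid T\le b_0m^{1/4})\le\mathbb P(X_+>z)$$
for every $z$. Since $Y$ has a density, the first assertion follows.

A point with $1-|y_i|\le a/m$ contributes at least $ca^{-1/4}m^{1/4}\exp(-C\sqrt{a/\gamma_0})$ to $T$. For sufficiently small $a=a(\gamma_0)$, a preferable set contains no such point. With these points omitted from its defining sum, $X_+$ has unconditional mean $\log(2m/a)$ and variance at most $2/a$. Chebyshev's inequality, followed by division by $1-\gamma_0$, gives the second assertion. ∎

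## 4. Recovery threshold with any number of missing samples

### 4.1. Main result

**Theorem 4.1.** *Let*
$$\mathcal R(m,k)=1+\sqrt{\frac{m\log m}{k}}+\sqrt{\frac m{\log(2k)}}.$$
*There are universal constants $c,C>0$ such that, with probability tending to one as $m\to\infty$,*
$$c\,\mathcal R(m,k)\le s_k\le C\,\mathcal R(m,k)\qquad\text{for every }k\ge1.$$

### 4.2. Supporting lemmas

The first two lemmas give the lower bound. We begin by showing that, for small $k$, the entire kernel is localized both in space and in degree.

**Lemma 4.2.** *Let $Q$ be regular, $k\le m^{1/4}$, and $f\in\mathcal N_k$. Then*
$$\|\hat f\|_1^2\ge c\sqrt{\lambda/k}\,\|f\|^2, \tag{4.1}$$
$$\sum_{j>J}|\hat f_j|\le\Big(\frac{Ck^7\sqrt\lambda}J\Big)^{1/2}\|\hat f\|_1\qquad(J\ge1). \tag{4.2}$$

*Proof.* Normalize $\|f\|=1$, and set $t=2k/\lambda$. By (i) and (ii), $K(t)\le k$. Thus $f=w_tq$ with $\deg q<2k$. On $[0,k/\lambda]$ we have $w_t\ge e^{-2\lambda u}\ge e^{-2k}$, so
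$$\int_0^{k/\lambda}q^2\,du\le2e^{4k}.$$
Expand $q$ in the Legendre basis of this interval, and use $|P_j(z)|\le(1+2|z|)^j$. Cauchy's estimate on discs of radius $1/\lambda$ controls the derivative, and we obtain
$$|q|_\lambda\le\sqrt\lambda\,\big(C(1+\lambda|u|/k)\big)^{2k}\qquad(u\in\mathbb C). \tag{4.3}$$

Let $b=Bk/\lambda$, where $B$ is a sufficiently large universal constant. Since $k\log m=o(m^{1/3})$, (iii) and (4.3) give
$$|f|_\lambda\le\sqrt\lambda\,(e^{-\lambda u/8}+\sqrt\varepsilon)\qquad(b\le u\le2). \tag{4.4}$$
Consequently,
$$\frac12\le\int_{u\le b}f^2\,d\varrho\le\|\hat f\|_1^2\int_{u\le b}\Omega^2\,d\varrho\le C\sqrt b\,\|\hat f\|_1^2,$$
which proves (4.1).

Since $|w_t(u)|\le e^{\lambda|u|}$, (4.3) also gives $|f|\le\sqrt\lambda\,C^k$ on the complex disc $|u|\le4b$. Hence $f$ has a Taylor polynomial $p$ of degree $d\le Ck$ such that
$$|f-p|\le b^{-1/2},\qquad|f'-p'|\le b^{-3/2}\qquad\text{on }[0,b].$$
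In particular, $\int_0^bp^2\,du\le6$. The inequalities of Markov and Nikolskii give
$$\max_{[0,b]}|p'|\le\frac{2d^2}b\cdot\frac{d+1}{\sqrt b}\Big(\int_0^bp^2\,du\Big)^{1/2}.$$
Thus $|f'|\le Ck^3b^{-3/2}$ on $[0,b]$. Together with (4.4), this yields $\|\partial f\|\le Ck^3\sqrt\lambda$. Now (4.2) follows from (2.3) and (4.1). ∎

The next lemma combines Maurey's empirical method with a union bound over level sets, as in [2, 5, 16]. We apply the method separately at each dyadic distance from the endpoint, where neighboring degrees can be merged.

**Lemma 4.3.** *With probability tending to one, the following holds for every integer $H\ge\log\log m$. If a polynomial $f$ vanishes on $Q$ and*
$$\sum_{j>J}|\hat f_j|\le\Big(\frac{e^H\sqrt m}J\Big)^{1/2}\|\hat f\|_1\qquad\text{for all }J\ge1, \tag{4.5}$$
*then $\|f\|^2\le C\sqrt{H/m}\,\|\hat f\|_1^2$.*

*Proof.* Normalize $\|\hat f\|_1=1$, write $y=\cos\theta$, and let $g=f/\Omega$. Then $|g|\le1$ and $\|f\|^2=\frac2\pi\int_0^\pi g^2\,d\theta$. By symmetry, it suffices to bound the integral over $(0,\pi/2]$. We identify points with their angles, and put
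$$t_r=2^r\sqrt{H/m},\qquad I_r=(t_r,2t_r]\cap(0,\pi/2],\qquad r\ge0.$$
Then $m\varrho(I_r)\le4^rH$, and $d\varrho\ge(t_r/\pi)\,d\theta$ on $I_r$.

**Step 1: reducing the dictionary.** Take $J=2^84^re^H\sqrt m$. By (4.5), deleting the degrees above $J$ changes $g$ by at most $2^{-r}/16$.

Laplace's formula
$$P_j(\cos\theta)=\frac1\pi\int_0^\pi(\cos\theta+\mathrm i\sin\theta\cos\psi)^j\,d\psi$$
gives $|P_{j+1}-P_j|\le\theta$. Also $1/\Omega\le\sqrt\theta$. Hence, for $i,j\le J$ with $|i-j|\le\Delta$,
$$|L_i-L_j|/\Omega\le C\big(\sqrt{\Delta t_r}+\Delta t_r\sqrt{Jt_r}\big)\quad\text{on }I_r.$$
The choice $\Delta t_r=c4^{-r}(Jt_r)^{-1/2}$ makes this at most $2^{-r}/16$. Rounding degrees down to multiples of $\lceil\Delta\rceil$ leaves at most $1+J/\Delta\le e^{C(H+r)}$ of them.

Thus there is a deterministic family $\mathcal D$ of at most $e^{C(H+r)}$ functions $\pm L_j/\Omega$ such that, on $I_r$, $g$ is within $2^{-r}/8$ of some $g_1\in\operatorname{conv}\mathcal D$.

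**Step 2: the sampling event.** For integers $0\le a\le r$, let $h=2^{-a}$ and $M=2^84^a(r+1)$. Consider all sets
$$G=I_r\cap\{|g_2|>h/2\},$$
where $g_2$ is an average of $M$ elements of $\mathcal D$. There are at most $\exp(C4^a(r+1)^2H)$ such sets. Each satisfies
$$\mathbb P(\#(G\cap Q)\le4H)\le\exp(4H-m\varrho(G)/2).$$
Therefore, outside an event of probability $\exp(-4^a(r+1)^2H)$, all these sets obey
$$\#(G\cap Q)\le4H\quad\Longrightarrow\quad m\varrho(G)\le C4^a(r+1)^2H. \tag{4.6}$$
By Chernoff's inequality, $\#(I_r\cap Q)\le3\cdot4^rH$ outside an event of probability $\exp(-4^rH)$. These failure probabilities sum to $o(1)$ over all $H$, $r$ and $a$. We assume that none of the failures occurs.

**Step 3: bounding the level sets.** Draw $M$ independent elements of $\mathcal D$ with mean $g_1$, and let $g_2$ be their average. At each point, Hoeffding's inequality gives
$$\mathbb P(|g_1-g_2|>h/8)\le2e^{-2(r+1)}\le4^{-r}.$$
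Hence there is a realization for which $E=I_r\cap\{|g_1-g_2|>h/8\}$ satisfies
$$m\varrho(E)+\#(E\cap Q)\le4H.$$
On $I_r\setminus E$ we have $|g-g_2|\le h/4$. Since $g$ vanishes on $Q$, the corresponding set $G$ satisfies $G\cap Q\subset E$, so (4.6) applies. Moreover, $I_r\cap\{|g|>h\}\subset G\cup E$. This level set therefore has Lebesgue measure at most $C4^a(r+1)^22^{-r}t_0$.

Summing over $a\le r$, and bounding the remaining values of $g^2$ by $4^{-r}$, gives
$$\int_{I_r}g^2\,d\theta\le C(r+1)^32^{-r}t_0.$$
The angles below $t_0$ contribute at most $t_0$. Summing over $r$ completes the proof. ∎

For the upper bound we construct elements of the kernel in three stages. The first widens the peak of a polynomial while keeping its zeros. The construction is modeled on the positive operators of Meyer-König and Zeller [12].

**Lemma 4.4.** *Let $d\ge1$ be an integer, $\mu\ge1$, and $\Lambda=64d\mu$. Suppose that $v(u)=\prod_i(1-u/v_i)$ satisfies*
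$$v_i\ge\frac2\mu,\qquad\sum_i\frac1{v_i}\le\Lambda,\qquad|v|_\Lambda\le4e^{-\Lambda u/4}+\beta_0\ \text{ on }[0,2].$$
*Then there is a polynomial $\tau$ of degree less than $d$ such that $W=v\tau$ satisfies*
$$W(0)=1,\qquad|W|_\mu\le700e^{-\mu u}+\beta\ \text{ on }[0,2], \tag{4.7}$$
*with $\beta=(C\Lambda)^d\beta_0$.*

*Proof.* Expand $1/v=\sum_lh_lu^l$, and note that $h_l\ge0$. Set
$$F(l)=(1-l/d)_+,\qquad\tau(u)=\sum_lF(l)h_lu^l.$$
Clearly $W(0)=1$.

For $0<u\le1/\mu$, the numbers $v(u)h_lu^l$ form the law of a sum $Z$ of independent geometric variables with ratios $u/v_i\le1/2$. Thus
$$W(u)=\mathbb EF(Z),\qquad uW'(u)=\operatorname{Cov}(F(Z),Z).$$
The function $F$ is $1/d$-Lipschitz, and $\operatorname{Var}Z\le4\Lambda u$. Hence $0\le W\le1$ and $|W'|\le4\Lambda/d=256\mu$. This gives (4.7) on $[0,1/\mu]$.

For $u\ge1/\mu$, put $x=\Lambda u/d\ge64$. We have $\tau(d/\Lambda)\le1/v(d/\Lambda)\le e^{2d}$. Positivity of the coefficients then gives $\tau(u)\le(e^2x)^d$ and $0\le\tau'(u)\le d\tau(u)/u$. Therefore
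$$|W|_\mu\le64d\,|v|_\Lambda|\tau|_\Lambda\le128(e^3x)^d\big(4e^{-dx/4}+\beta_0\big).$$
Since $e^3x\le e^{x/8}$ for $x\ge64$, the right side is at most $512e^{-8\mu u}+(C\Lambda)^d\beta_0$. ∎

The second stage moves the coefficients of $W$ to a neighborhood of a prescribed degree $n$. The multiplier needs degree only about $n^2/\mu$, which can be far smaller than $n$.

**Lemma 4.5.** *Let $W$ satisfy (4.7) with $\mu\ge1$ and $\beta\le1/\mu$. Let $n\ge\sqrt\mu$ be an integer, and put $f=WL_n$. For a universal $c_0>0$ and all $R\ge1$,*
$$\|\hat f\|_1\ge c_0,\qquad\sum_{|j-n|>R\sqrt\mu}|\hat f_j|\le CR^{-1/2}. \tag{4.8}$$
*Let $L_{n,p}$ consist of the terms of $L_n$ of degree less than $p$ in $u$. If $p\ge11n^2/\mu$, then*
$$\|\hat f-\widehat{WL_{n,p}}\|_1\le Cp^{1/4}2^{-p}+\beta(Cn)^{2p+5}. \tag{4.9}$$

*Proof.* At $u=1/(2000n^2)$, both $W$ and $P_n$ are at least $1/2$, while $\Omega\le C\sqrt n$. Since $|f|\le\Omega\|\hat f\|_1$, the first estimate follows.

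Legendre's equation gives
$$(j-n)(j+n+1)\hat f_j=\int\partial W\,(L_n\,\partial L_j-L_j\,\partial L_n)\,d\varrho.$$
Divide by $j+n+1$, and apply Bessel's inequality to each of the two orthonormal systems of Section 2. By (2.2) and (4.7),
$$\Big(\sum_j(j-n)^2\hat f_j^2\Big)^{1/2}\le\|L_n\,\partial W\|+\frac{\|\partial L_n\,\partial W\|}n\le C\|\Omega\,\partial W\|\le C\mu^{1/4}.$$
The Cauchy–Schwarz inequality gives the second estimate in (4.8).

The coefficient of $u^l$ in $P_n(1-u)$ has modulus
$$2^{-l}\binom nl\binom{n+l}l\le\frac{n^{2l}}{(l!)^2}.$$
Also $|u^l|_\mu\le2\,l!\,(2/\mu)^le^{\mu u/2}$. Thus $\rho=L_n-L_{n,p}$ satisfies
$$|\rho|_\mu\le C\sqrt n\,e^{\mu u/2}\sum_{l\ge p}\frac{(2n^2/\mu)^l}{l!}\le C\sqrt n\,2^{-p}e^{\mu u/2}.$$
Estimating $L_n$ and $L_{n,p}$ separately gives a second bound, $|\rho|_\mu\le(Cn)^{2p+3}$ on $[0,2]$. Using one bound for each term of (4.7), we obtain
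$$|W\rho|_\mu\le C\sqrt n\,2^{-p}e^{-\mu u/2}+\beta(Cn)^{2p+3}.$$
Now (2.4) gives (4.9). ∎

The last stage restores the zeros at the few samples inside the widened peak. It uses a volume comparison of the kind familiar from lower bounds for Gelfand widths [8].

**Lemma 4.6.** *Let $f_1,\dots,f_M$ be nonzero polynomials of degree less than $m+k$ that vanish on $Q$ outside a common set of $K$ points. Let $S_1,\dots,S_M$ be disjoint sets of size at most $s$, with $\|(\hat f_a)_{S_a}\|_1\ge\frac34\|\hat f_a\|_1$. If $M>5^K$, then $s_k\le2s$.*

*Proof.* Normalize $\|\hat f_a\|_1=1$, and let $z_a\in\mathbb R^K$ list the values of $f_a$ at the exceptional points. Give the span of the $z_a$ the norm whose unit ball is their absolute convex hull. By volume comparison, this ball contains at most $5^K$ points at mutual distances greater than $1/2$. Hence, for some $a\ne b$,
$$z_a-z_b=\sum_i\alpha_iz_i,\qquad\sum_i|\alpha_i|\le\tfrac12.$$
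The polynomial $f=f_a-f_b-\sum_i\alpha_if_i$ vanishes on $Q$. Its coefficient vector is within $\ell_1$ distance $1$ of $(\hat f_a)_{S_a}-(\hat f_b)_{S_b}$. The latter is supported on $S=S_a\cup S_b$ and has norm at least $3/2$. Therefore $\|\hat f_S\|_1-\|\hat f_{S^c}\|_1\ge1/2$, so $f\in\mathcal N_k$ and $\sigma(f)\le2s$. ∎

### 4.3. Proof of Theorem 4.1

Assume that $Q$ is regular and that the conclusion of Lemma 4.3 holds. This event does not depend on $k$, and its probability tends to one.

**Step 1: the lower bound.** For $k\le m^{1/4}$, (2.1) and (4.1) give $s_k\ge c\sqrt{m\log m/k}$. This suffices when $k\le\log m$.

For $k>\log m$, take $H=\lceil8\log k\rceil$. Every $f\in\mathcal N_k$ satisfies (4.5). For $k\le m^{1/4}$ this follows from (4.2), and for larger $k$ it follows from $\deg f<m+k\le e^H\sqrt m$. Lemma 4.3 and (2.1) give $s_k\ge c\sqrt{m/\log k}$.

When $k>m^{1/4}$, this last bound dominates $c\sqrt{m\log m/k}$. Together with $s_k\ge1$, these estimates prove the lower bound.

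**Step 2: the upper bound for $k_0\le k\le m^{1/4}$.** Fix $R$ so that the tail bound in (4.8) is at most $c_0/16$. The universal constant $k_0$ will be sufficiently large in terms of $R$. Put
$$d=\Big\lceil\frac{\min\{k,\ \log m\log k\}}{2000}\Big\rceil,\qquad\mu=\frac\lambda{64d},\qquad t=\frac2\mu,\qquad K=K(t).$$
Then $t\le m^{-1/2}$ and $mt\le262d/\log m$.

We claim that $5^K\le k^{1/4}$. If $k\le\sqrt{\log m}$, then $\ell mt<1$, so $K=0$. Otherwise $\ell=o(\log k)$, and $K\le mt+\ell\le0.14\log k$. The claim follows in both cases.

Apply Lemma 4.4 with $v=w_t$, $\Lambda=\lambda$ and $\beta_0=\varepsilon$. The resulting polynomial $W$ has degree less than $m+d$, vanishes at all but $K$ samples, and satisfies (4.7) with $\beta\le\sqrt\varepsilon$. For $1\le a\le5^K+1$, define
$$n_a=3a\lceil R\sqrt\mu\rceil,\qquad S_a=\{j:|j-n_a|\le R\sqrt\mu\}. \tag{4.10}$$
These sets are disjoint. Let $p=\lfloor k/2\rfloor$ and $f_a=WL_{n_a,p}$, so that $\deg f_a<m+k$.

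For $k\ge k_0$ we have $11n_a^2/\mu\le CR^2\sqrt k\le p$. Also $n_a\le m$, so the error in (4.9) is at most
$$Cp^{1/4}2^{-p}+\sqrt\varepsilon\,(Cm)^{k+5}\le c_0/16.$$
Thus $\|\hat f_a\|_1\ge15c_0/16$, and the coefficients outside $S_a$ have $\ell_1$ norm at most $c_0/8$. Lemma 4.6 gives
$$s_k\le C\sqrt\mu\le C\,\mathcal R(m,k).$$

**Step 3: the upper bound for $m^3\le k\le e^m$.** Now take
$$\mu=\frac{20m}{\log k},\qquad t=\frac2\mu,\qquad d=m,\qquad\Lambda=64m\mu.$$
By (i), $K=K(t)\le0.1\log k+\ell$, so again $5^K\le k^{1/4}$. Let
$$v(u)=w_t(u)\,(1-u/2)^{\lceil\Lambda\rceil+1}.$$
Since $\sum_{u_i>t}1/u_i\le\Lambda/128$, the reciprocals of the roots of $v$ sum to at most $\Lambda$, and
$$|v|_\Lambda\le2e^{\Lambda u/128}\cdot2e^{-\Lambda u/2}\le4e^{-\Lambda u/4}.$$
Lemma 4.4 gives a polynomial $W$ of degree at most $Cm^2$, with $\beta=0$. Define $n_a$ and $S_a$ by (4.10), and put $f_a=WL_{n_a}$. These polynomials have degree at most $Cm^2+Ck^{1/4}\sqrt m<k$. By (4.8) and Lemma 4.6, $s_k\le C\sqrt{m/\log k}$.

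**Step 4: the remaining ranges.** We use the monotonicity of $s_k$.

- If $k<k_0$, Lemma 3.3 gives $s_k\le s_1\le C\sqrt{m\log m}$.
- If $m^{1/4}<k<m^3$, Step 2 gives $s_k\le s_{\lfloor m^{1/4}\rfloor}\le C\sqrt{m/\log m}$.
- If $k>e^m$, Step 3 gives $s_k\le s_{\lfloor e^m\rfloor}\le C$.

In each case $s_k\le C\,\mathcal R(m,k)$. ∎

## 5. Concluding remarks

We have determined, up to universal constants, the noiseless uniform recovery threshold for the first $N$ Legendre polynomials and $m<N$ uniform samples. For one missing sample we have also found its leading constant and limit law.

These results are asymptotic and concern the worst sparse vector. They are consistent with the experiments in [16], which use random supports. For $k=1$, the proof of Lemma 3.3 shows that $\max_j|\hat w_j|/\|\hat w\|_1\to0$. By Chebyshev's inequality, a uniformly random support of size $\lfloor0.49N\rfloor$ then carries less than half of $\|\hat w\|_1$ with probability tending to one. Every vector on such a support is recovered. Thus the same matrix succeeds on most supports of linear size and fails on some of size $O(\sqrt{N\log N})$.

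The guarantee (1.2) allows arbitrary sets of degrees, whereas our argument uses the factorization of the kernel for the degrees $0,\dots,N-1$. We do not know whether one missing sample causes the same collapse for windows of very high degree, or in several variables. The sharp constants for $k\ge2$ also remain open.
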